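\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\En}{{\mathcal E}}
\newcommand{\lam}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Ancestral reconstruction on unknown Yule trees]{Ancestral reconstruction on an unknown Yule tree has a second transition, at twice the Kesten--Stigum ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The most accurate way to infer an ancestral sequence uses the phylogenetic tree, but the tree is usually unknown, and recovering it requires a number of sites that grows with the number $n$ of leaves. We ask when the same accuracy can be reached without it. For Yule trees under the 2-state symmetric model, Mossel and Steel showed that majority rule beats guessing once the ratio of speciation rate to substitution rate exceeds 4. We show that there is a second transition at ratio 8. Above 8, a number of sites that does not depend on $n$ brings the accuracy arbitrarily close to that of the optimal method given the true tree. It also suffices to estimate the deep branches of the tree and their dates. Between 4 and 8, every method falls short by a fixed amount, even with $\frac14\log_2 n$ sites. The corresponding result holds for the symmetric model on any number of states, including the Jukes--Cantor model. The proof uses a rigidity property of the correlations between sites, a convexity argument, and a Hellinger distance estimate.
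\end{abstract}

\maketitle

\section{Introduction}

Suppose that a sequence of $k$ sites evolves down a tree, and that we wish to infer the root sequence from the alignment at the leaves. The optimal method uses the tree and its branch lengths. In practice these are not given, and when there are many more sequences than sites they cannot be estimated in full \cite{ho}. One can always fall back on {\em majority rule}, which returns the most frequent state in each column. How much accuracy has to be lost through not knowing the tree?

We study this question for a Yule tree, grown from one lineage for time $t$ at speciation rate $\lam$, so that the expected number of leaves is $n=e^{\lam t}$. Given the tree, the sites evolve independently on $q\geq2$ states. Each starts in a uniform state and changes to each other state at rate $m$. The case $q=4$ is the Jukes--Cantor model for DNA, and $q=20$ is the Poisson model for proteins. We put $\gam=qm$. The parameters $\lam,m,t$ are known, and the rows of the alignment come in random order.

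Let $A_k(t)$ be the largest probability with which the root state at a given site can be inferred from the alignment alone. Let $B(t)$ be the same quantity when the tree and its branch lengths are also given, and let $B=\lim_{t\to\infty}B(t)$. For $q=2$, it is known that $B=1/2$ when $\lam/m<4$ \cite{gas2}, and that maximum parsimony has its transition at $\lam/m=6$ \cite{gas}. Mossel and Steel \cite{ms} proved that majority rule beats guessing whenever $\lam/m>4$. This is the Kesten--Stigum condition $\lam>2\gam$. They also noted that, for a single site, majority rule is the best method that does not use the tree. Thus the tree is not needed to reach the optimal {\em threshold}. This leaves open whether it is needed to reach the optimal {\em accuracy}, and whether the other columns of the alignment can take its place.

In this paper we answer both questions. For every $q\ge2$ and $\lam>2\gam$, we show that
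\[
\lim_{k\to\infty}\ \lim_{t\to\infty}A_k(t)=B\quad\mbox{ if and only if }\quad \lam>4\gam .
\]
For two states the transition is at $\lam/m=8$. Note the order of the limits. With $k$ fixed and $t\to\infty$, every deep clade contains all $q^k$ sequences in asymptotically equal proportions, so the sequence at a leaf says nothing about which of these clades it belongs to. Nevertheless, when $\lam>4\gam$, the counts for single columns and pairs of columns recover the deep part of the tree, and the full known-tree accuracy, to within an error that vanishes as $k$ grows. When $2\gam<\lam<4\gam$, the column counts are asymptotically sufficient for the root sequence even with $\frac14\log_q n$ sites, and every method loses a fixed amount. The precise statement is Theorem~\ref{main}.

The established route to known-tree accuracy is to reconstruct the tree first. This needs at least of order $\log n$ sites, and that order is attained under restrictions on the branch lengths \cite{dmr,mos,rs}. Ho and Susko \cite{ho} treat short sequences on star trees with unknown branch lengths. The fact that pair counts change their behaviour at $\lam=4\gam$ goes back to the limit theory of Kesten and Stigum \cite{ks}, and the imprint of the phylogeny on the spectrum of the site covariance matrix was studied by Qin and Colwell \cite{qc}. What is new here is that these counts determine the tree and the optimal estimator. Our negative result is closest to the theorem of Mossel and Peres \cite{mp} that the census of the leaves forgets the root below the Kesten--Stigum bound. In our setting, part of the census remains informative, and the number of types may grow as a power of $n$.

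Several of our tools have earlier sources. Section~\ref{sec:tree} starts by reading vectors off an exchangeable Gram array, in the spirit of \cite{ds}. Section~\ref{sec:bp} shows that noisy information far from the root is as good as exact information. Results of this kind were proved for two states in \cite{acgp,mns,yp}, and for $q$ states, on regular and Poisson trees with a signal strength condition depending on $q$, in \cite{gp}. We follow the potential function approach of \cite{acgp,gp}, and combine it with the linear estimators of \cite{ekps} to cover every $q$ throughout $\lam>4\gam$.

\subsection{Preliminaries}

We assume $\lam>2\gam$ throughout. The letter $K$ denotes constants depending only on $q,\lam,m$. Let $T$ be the Yule tree grown for all time, with its split times, and write $\PP_T,\EE_T,\Var_T$ for conditioning on $T$. The split times are almost surely distinct, so each edge can be named by the time at which it ends, and we identify isomorphic dated trees.

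Let $\rho$ be the root, $L_s$ the set of lineages at time $s$, and $N_s=|L_s|$. We identify a lineage $v$ with its {\em clade}, the set of infinite rays through it. The set of all rays is $\partial T$, and $x\wedge y$ is the time at which the rays $x$ and $y$ separate. Define a measure $\mu$ on $\partial T$ by
\[
\mu(v)=\lim_{t\to\infty}e^{-\lam t}\,\#\{\mbox{descendants of $v$ in $L_t$}\}.
\]
Recall that $N_s$ is geometric with mean $e^{\lam s}$, and that, given the history up to time $s$, the variables $e^{\lam s}\mu(v)$, $v\in L_s$, are independent exponentials with mean 1. A {\em step function} is a finite linear combination of clade indicators $1_v$. Step functions are dense in the real Hilbert space $\HH=L^2(\mu)$.

Let $\sigma_i(v)\in\ZZ_q$ be the state of $v$ at site $i$. We omit $i$ when only site 1 is involved. Let $\phi(a)\in\RR^{q-1}$, $a\in\ZZ_q$, be the vertices of a regular simplex, scaled so that
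\[
\sum_a\phi(a)=0,\qquad \frac1q\sum_a\phi(a)\phi(a)^{\top}=I,\qquad |\phi(a)|^2=q-1 .
\]
Permutations of the states act on $\RR^{q-1}$ by orthogonal maps. Along a lineage, the conditional expectation of any function on $\ZZ_q$ with sum zero decays at rate $\gam$.

For an observation $O$, put $\acc(O)=\EE\max_a\PP[\sigma_1(\rho)=a\mid O]$. The alignment is equivalent to the vector $Z_t$ that counts the leaves carrying each sequence in $\ZZ_q^k$. Thus $A_k(t)=\acc(Z_t)$, which is non-increasing in $t$ because $Z$ is a Markov chain.

Given $T$, the other sites say nothing about site 1. Let $X_t$ be the posterior distribution of $\sigma(\rho)$ given $T$ and the states of site 1 at time $t$ or, equivalently, at all times from $t$ on. By backward martingale convergence, $X_t$ tends to the posterior $X$ given the intersection $\mathcal T$ of these $\sigma$-fields. Hence
\[
A_k(t)\le B(t)\longrightarrow B=\EE\max_aX(a).
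\]

\section{Second moment calculations}

We have $(\mu\otimes\mu)\{x\wedge y>s\}=\sum_{v\in L_s}\mu(v)^2$, and so:
\begin{equation}\label{mu}
\EE\sum_{v\in L_s}\mu(v)^2=2e^{-\lam s},\qquad \EE\iint e^{\beta(x\wedge y)}\,d\mu\,d\mu<\infty\quad\mbox{for }\beta<\lam .
\end{equation}
For $f\in\HH$, let
\[
Y_{i,s}(f)=e^{\gam s}\sum_{v\in L_s}\langle f,1_v\rangle\,\phi(\sigma_i(v)).
\]
Given $T$, this is a martingale in $s$, and
\[
\EE_T[Y_{i,s}(f)Y_{i,s}(g)^\top]=I\iint f(x)g(y)e^{2\gam\min(s,\,x\wedge y)}\,d\mu\,d\mu .
\]
For step functions it therefore converges, almost surely and in $L^2(\PP_T)$, to a limit $Y_i(f)$ with
\begin{equation}\label{cov}
\EE_T[Y_i(f)Y_i(g)^\top]=\En(f,g)\,I,\qquad \En(f,g):=\iint f(x)g(y)e^{2\gam(x\wedge y)}\,d\mu\,d\mu .
\end{equation}
Put $W_i=Y_i(1)$. We will use two facts repeatedly.
\begin{itemize}
\item {\em Self-similarity.} For $v\in L_s$, the variable $e^{(\lam-\gam)s}Y_i(1_v)$ is the copy of $W_i$ belonging to the subtree that starts at $v$.
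\item {\em Symmetry.} Given $T$ and the states up to time $s$, the processes in these subtrees are independent. Changing the state of $v$ changes the law of the vectors associated with its subtree only by an orthogonal map of $\RR^{q-1}$.
\end{itemize}

Suppose that $\lam>4\gam$. By (\ref{mu}), the kernel $e^{2\gam(x\wedge y)}$ then defines a Hilbert--Schmidt operator $C$ on $\HH$, with $\En(f,g)=\langle f,Cg\rangle$. So $Y_i(f)$ extends to all $f\in\HH$ by continuity. Since
\[
\langle f,Cf\rangle=\langle f,1\rangle^2+\int_0^\infty2\gam e^{2\gam s}\sum_{v\in L_s}\langle f,1_v\rangle^2\,ds,
\]
$C$ is positive and injective. Let $(e_p)$ be an orthonormal eigenbasis, with eigenvalues $c_p>0$, where $\sum c_p^2<\infty$.

The statistics that we will use are the column counts and pair counts
\[
S_i(t)=\sum_{v\in L_t}\phi(\sigma_i(v)),\qquad S_{ij}(t)=\sum_{v\in L_t}\phi(\sigma_i(v))\phi(\sigma_j(v))^\top\quad(i\ne j).
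\]

\begin{proposition}\label{limits}
We have $e^{-(\lam-\gam)t}S_i(t)\to W_i$ in probability, and $\EE|W_i|^4<\infty$. If $\lam>4\gam$ then also, in probability,
\[
e^{-(\lam-2\gam)t}S_{ij}(t)\longrightarrow W_{ij}:=\sum_pY_i(e_p)Y_j(e_p)^\top .
\]
\end{proposition}

\begin{proof}
Consider a sum $\sum_{v\in L_t}\mu(v)b_v$, where the $b_v$ are bounded and determined by the history up to time $t$. Replacing each $\mu(v)$ by its conditional mean $e^{-\lam t}$ causes a mean square error of at most $Ke^{-\lam t}$. Applied to $Y_{i,t}(1)$, this gives the first limit, since $\lam>2\gam$.

The martingale $e^{-(\lam-\gam)t}S_i(t)$ has bounded jumps, and its predictable quadratic variation is at most $K\int_0^\infty e^{-2(\lam-\gam)s}N_s\,ds$. This integral is in $L^2$, because $\EE N_s^2\le2e^{2\lam s}$. Burkholder's inequality gives the fourth moment.

By (\ref{cov}), the terms of the series $W_{ij}$ are orthogonal in $L^2(\PP_T)$, with entries of variance $c_p^2$, so the series converges. By the independence of the two sites and Parseval's identity, its conditional expectation given $T$ and the states up to time $t$ is
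\[
\sum_pY_{i,t}(e_p)Y_{j,t}(e_p)^\top=e^{2\gam t}\sum_{v\in L_t}\mu(v)\phi(\sigma_i(v))\phi(\sigma_j(v))^\top .
\]
This converges to $W_{ij}$. Replacing $\mu(v)$ by $e^{-\lam t}$ causes a mean square error of at most $Ke^{(4\gam-\lam)t}$, which tends to 0.
\end{proof}

We also need the counts of higher order. For a vector $z$ indexed by $\ZZ_q^k$, let $\hat z(\theta)=\sum_xz(x)e^{2\pi\mathrm{i}\,\theta\cdot x/q}$, and let $|\theta|$ be the number of non-zero coordinates of $\theta\in\ZZ_q^k$. Then $\EE[Z_{t+s}\mid Z_t]=M_sZ_t$, where $M_s$ multiplies $\hat z(\theta)$ by $e^{(\lam-\gam|\theta|)s}$. Sorting ordered pairs of leaves by the time at which they separate gives
\[
\EE|\hat Z_t(\theta)|^2=e^{\lam t}+2\lam\int_0^te^{\lam s}e^{2(\lam-\gam|\theta|)(t-s)}\,ds .
\]
It follows that
\begin{equation}\label{high}
\EE|\hat Z_t(\theta)|^2\le(1+2\lam t)e^{\lam t}\qquad\mbox{if $|\theta|\ge2$ and $\lam\le4\gam$}.
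\end{equation}
For $|\theta|\le1$, the same formula shows that the martingale $\zeta_t(\theta)=e^{-(\lam-\gam|\theta|)t}\hat Z_t(\theta)$ is bounded in $L^2$. As its increments are orthogonal, we also obtain:
\begin{equation}\label{low}
\EE\big|e^{(\lam-\gam|\theta|)u}\zeta_t(\theta)-\hat Z_u(\theta)\big|^2\le Ke^{\lam u}\qquad\mbox{for }u\le t\le\infty .
\end{equation}

\section{Recovering the tree from pairs of columns}\label{sec:tree}

In this section $\lam>4\gam$. The $W_{ij}$ behave like inner products of the $Y_i$, so they can only determine $\HH$ up to a rotation. The following lemma removes this ambiguity, by describing subsets of $\partial T$ in terms that a rotation preserves. For an orthogonal projection $P$ of finite rank, put $Q(P)=\sum_j|Y(f_j)|^2$, where $(f_j)$ is an orthonormal basis of its range.

\begin{lemma}\label{rigid}
The following hold for almost every $T$.
\begin{enumerate}
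\item[(a)] For every clade $w$, multiplication by $1_w$ is a strong limit of finite rank orthogonal projections $P_j$ with $\Var_TQ(P_j)\to0$.
\item[(b)] Any strong limit $P$ of finite rank orthogonal projections $P_j$ with $\Var_TQ(P_j)\to0$ is multiplication by an indicator function.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P_j$ project onto the span of those $1_v$ with $v\in L_j$, $v\subseteq w$ and $\mu(v)\ge e^{-\lam j}/j$. The clades that fail the last condition have total mass at most $N_je^{-\lam j}/j\to0$. Hence $P_jf\to1_wf$ for step functions, and so for all $f$.

Now $Q(P_j)=\sum_v|Y(1_v)|^2/\mu(v)$, summed over the chosen clades. Given the states at time $j$, the terms are independent, and by symmetry their laws do not depend on those states. They are therefore independent under $\PP_T$, and
\[
\Var_TQ(P_j)\le j^2e^{2\lam j}\sum_{v\in L_j}\EE_T|Y(1_v)|^4 .
\]
By self-similarity, the right side has expectation $j^2e^{-(\lam-4\gam)j}\EE|W_1|^4$. This is summable in $j$, which proves (a).

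(b) Fix a time $s>0$ that is not a split time. Let $y=e^{\gam s}\sum_{v\in L_s}1_v\,\phi(\sigma(v))\in\HH^{q-1}$, so that $Y_s(f)=\langle f,y\rangle$. We can write
\[
Y(f)-Y_s(f)=\sum_{v\in L_s}(Y-Y_s)(f1_v).
\]
Given the states at time $s$, these terms are independent and centred, and their mean square norms do not depend on the states. Thus $\EE_T[Q(P_j)\mid y]$ equals $\|P_jy\|^2$ plus a constant, and so $\Var_T\|P_jy\|^2\to0$. Each of the finitely many assignments of states to $L_s$ has positive probability. Since $P$ is an orthogonal projection, it follows that
\[
\|Py\|^2=e^{2\gam s}\sum_{v,w\in L_s}\langle1_v,P1_w\rangle\ \phi(\sigma(v))\cdot\phi(\sigma(w))
\]
takes the same value for every assignment. The diagonal terms are constant. The functions $\phi(\sigma(v))\cdot\phi(\sigma(w))$, indexed by unordered pairs $v\ne w$, are non-zero, centred and orthogonal under the uniform measure on assignments. Hence $\langle1_v,P1_w\rangle=0$ for $v\ne w$.

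Since $s$ can be arbitrarily large, the same holds for any two disjoint clades. So $P1_w$ vanishes outside $w$ for every clade $w$, which gives $P1_w=1_w\cdot P1$. Thus $P$ is multiplication by $P1$, and this function is an indicator because $P^2=P$.
\end{proof}

Now let infinitely many sites evolve on $T$, and let $\GG$ be the completed $\sigma$-field generated by all the $W_i$ and $W_{ij}$.

\begin{proposition}\label{ident}
If $\lam>4\gam$, then the dated tree $T$ and the family $(Y_1(1_v))_v$, indexed by all clades, are $\GG$-measurable.
\end{proposition}

\begin{proof}
We use superscripts for coordinates in $\RR^{q-1}$. Define
\[
\xi_i^a=\sum_pc_p^{1/2}\,Y_i^a(e_p)\,e_p .
\]
This lies in $\HH$, since $\EE_T\|\xi_i^a\|^2=\sum c_p^2$. It satisfies $\langle\xi_i^a,f\rangle=Y_i^a(C^{1/2}f)$. Given $T$ and the sites $i$ and $j$ (which may be equal), the products $W_{il}^{a1}W_{jl}^{b1}$, $l\notin\{i,j\}$, are independent and identically distributed, with mean
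\[
\sum_pc_pY_i^a(e_p)Y_j^b(e_p)=\langle\xi_i^a,\xi_j^b\rangle .
\]
By the law of large numbers, all these inner products are $\GG$-measurable. The law of large numbers given $T$ also shows that, almost surely,
\begin{equation}\label{lln}
\frac1k\sum_{i\le k}\xi_i^1\otimes\xi_i^1\to C^2,\qquad\frac1k\sum_{i\le k}W_i^1\xi_i^1\to C^{3/2}1,\qquad\frac1k\sum_{i\le k}\delta_{\xi_i}\to\PP_T[\xi_1\in\cdot\,].
\end{equation}
These limits hold in Hilbert--Schmidt norm, in $\HH$, and weakly on $\HH^{q-1}$, respectively. As $C$ is injective, the first shows that the $\xi_i^a$ span a dense subspace.

Take a second copy of the whole process, marked by primes, which is conditionally independent of the first given $\GG$ and has the same conditional law. It suffices to show that the two copies almost surely have the same tree and the same family $(Y_1(1_v))_v$. Fix a typical pair of outcomes.

The inner products agree in the two copies, so there is a unitary map $U:\HH\to\HH'$ with $U\xi_i^a=\xi_i'^a$ for all $i$ and $a$. By (\ref{lln}), we have $UC=C'U$ and $U1=1$, and $U$ carries the $\PP_T$-law of $\xi_1$ to the $\PP_{T'}$-law of $\xi_1'$. Consequently $(Y(f))_f$ under $\PP_T$ has the same finite-dimensional distributions as $(Y'(Uf))_f$ under $\PP_{T'}$. This holds first for $f$ in the dense range of $C^{1/2}$, and then for all $f$ by continuity. In particular,
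\[
\Var_TQ(U^{-1}P'U)=\Var_{T'}Q'(P')
\]
for every finite rank orthogonal projection $P'$ on $\HH'$.

Let $w$ be a clade of $T'$. Apply Lemma~\ref{rigid}(a) in $T'$ and then Lemma~\ref{rigid}(b) in $T$. This shows that $U$ conjugates multiplication by $1_w$ to multiplication by the indicator of some set $E_w\subseteq\partial T$. Since $U1=1$, we have $1_{E_w}=U^{-1}1_w$. So, up to null sets, the map $w\mapsto E_w$ preserves inclusion, and the sets $E_w$, $w\in L'_s$, partition $\partial T$ into parts of positive measure.

Distinct $v,w\in L'_s$ separate at some time $\tau\le s$, and the kernel of $C'$ equals $e^{2\gam\tau}$ on $v\times w$. In operator form,
\[
1_v\,C'(1_wf)=e^{2\gam\tau}\langle f,1_w\rangle1_v\qquad\mbox{for all }f\in\HH'.
\]
Conjugating by $U$ shows that $x\wedge y=\tau\le s$ almost everywhere on $E_v\times E_w$. Two rays in one clade of $L_s$ separate after time $s$, so each clade of $L_s$ lies in a single $E_w$. Thus $N_s\ge N_s'$, and exchanging the two copies gives equality. Hence $w\mapsto E_w$ is a bijection from $L'_s$ to $L_s$ for every $s$, and so it is an isomorphism of dated trees.

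Finally, let $g_j(c)=c^{-1/2}1\{c\ge4^{-j}\}$. For each clade $v$, Eqn.~(\ref{cov}) gives
\[
\EE_T\big(\langle\xi_1^a,g_j(C)1_v\rangle-Y_1^a(1_v)\big)^2\le4^{-j}\mu(v).
\]
So almost surely $Y_1^a(1_v)=\lim_j\langle\xi_1^a,g_j(C)1_v\rangle$ for all clades $v$, in both copies. The expression on the right is preserved by $U$, which completes the proof.
\end{proof}

\section{The clade totals are as informative as the leaves}\label{sec:bp}

We continue to assume $\lam>4\gam$, and put $r=\gam/\lam<1/4$. Let $\tilde X$ be the posterior distribution of $\sigma(\rho)$ given $T$ and $(Y(1_v))_v$. These data are $\mathcal T$-measurable, so $\tilde X$ is a conditional expectation of $X$. The aim of this section is the following result.

\begin{proposition}\label{bp}
If $\lam>4\gam$, then $\tilde X=X$ almost surely.
\end{proposition}

We first measure the quality of the best linear estimator. Let $\alpha\in(0,1)$ be the supremum of $1/\En(f,f)$ over step functions $f\ge0$ with $\int f\,d\mu=1$.

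\begin{lemma}\label{alpha}
We have $\EE\alpha\ge\alpha_0:=\frac{1-2r}{1+2r}$ and $\EE[\alpha(1-\alpha)]\ge r\,\EE\alpha$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first split time, and let $\alpha',\alpha''$ be the copies of $\alpha$ in the two subtrees. These three variables are independent. If $f$ gives masses $\kappa$ and $1-\kappa$ to the subtrees, the infimum of $\En(f,f)$ is
\[
e^{2\gam\tau}\big(\kappa^2/\alpha'+(1-\kappa)^2/\alpha''+2\kappa(1-\kappa)\big).
\]
Minimising over $\kappa$ gives
\[
\alpha=e^{-2\gam\tau}\beta,\qquad1-\beta=\frac{(1-\alpha')(1-\alpha'')}{1-\alpha'\alpha''}.
\]
The last fraction is concave in each variable separately. With $\bar\alpha=\EE\alpha>0$, Jensen's inequality gives $(1+2r)\bar\alpha=\EE\beta\ge2\bar\alpha/(1+\bar\alpha)$, which is the first claim. Also
\[
\EE\alpha^2=\frac{\EE\beta^2}{1+4r}\le\frac{1+2r}{1+4r}\,\bar\alpha\le(1-r)\bar\alpha,
\]
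which is the second.
\end{proof}

\begin{lemma}\label{mmse}
Give the root a prior $p$ with positive entries. Let $g$ be a non-zero function on $\ZZ_q$ with $\sum_ap_ag(a)=0$, and put $V=\sum_ap_ag(a)^2$ and $G=\frac1q\sum_ag(a)^2$. Then the least mean square error in estimating $g(\sigma(\rho))$ from $T$ and $(Y(1_v))_v$ is strictly less than $\frac12\big((1+r)V+rG\big)$.
\end{lemma}

\begin{proof}
Write $g=\bar g+g_0$, where $\bar g$ is constant and $g_0=b\cdot\phi$ for some $b\in\RR^{q-1}$. Then $G=\bar g^2+|b|^2$ and $\sum_ap_ag_0(a)^2=\bar g^2+V$. For $f$ as in the definition of $\alpha$, the estimator $\bar g+b\cdot Y(f)$ is unbiased given $T$ and the root state.

Along a lineage started in state $a$, the mean of $g_0^2$ at time $s$ is $|b|^2+e^{-\gam s}(g_0(a)^2-|b|^2)$. So, given $T$, the estimator has mean square error
\[
J=(R_2-R_1)|b|^2+R_1(\bar g^2+V),\qquad R_j=\iint f(x)f(y)\big(e^{j\gam(x\wedge y)}-1\big)\,d\mu\,d\mu .
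\]
Put $\kappa=G/V$ and $\eta=\max\{\kappa,(1+\kappa)/2\}$. Since $0\le R_1\le R_2/2$, we have
\[
J\le(R_2-R_1)G+R_1V\le R_2\eta V .
\]
The best multiple of the estimator has error $VJ/(V+J)$, and $R_2$ can be made arbitrarily close to $1/\alpha-1$. It therefore suffices to show that
\begin{equation}\label{goal}
2\,\EE\psi(\alpha)<1+r+r\kappa,\qquad\mbox{where }\psi(\alpha)=\frac{\eta(1-\alpha)}{\alpha+\eta(1-\alpha)} .
\end{equation}

Suppose first that $\kappa\ge1$. Then $\eta=\kappa$, and $\psi$ is concave and decreasing. Hence $\EE\psi(\alpha)\le\psi(\alpha_0)=\nu\kappa/(1+\nu\kappa)$, where $\nu=4r/(1-2r)$. By the Cauchy--Schwarz inequality,
\[
(1+\nu\kappa)(r\kappa+1+r)\ge\nu\kappa\left(\tfrac12\sqrt{1-2r}+\sqrt{1+r}\right)^2\ge\nu\kappa\left(\tfrac54+\sqrt{\tfrac58}\right)>2\nu\kappa .
\]
This gives (\ref{goal}).

Now suppose that $\kappa\le1$, so that $1-\eta=(1-\kappa)/2\ge0$. The convex function $\eta/(\eta+(1-\eta)\alpha)$ lies below its chord $1-(1-\eta)\alpha$ on $[0,1]$. Thus $\psi(\alpha)\le1-\alpha-(1-\eta)\alpha(1-\alpha)$, and Lemma~\ref{alpha} gives
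\[
1+r+r\kappa-2\,\EE\psi(\alpha)\ge r+r\kappa-1+\alpha_0\big(2+(1-\kappa)r\big).
\]
The right side is affine in $\kappa$. It equals $(1-4r)/(1+2r)$ at $\kappa=0$, and $(1-2r)^2/(1+2r)$ at $\kappa=1$. Both are positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bp}]
Let $\tau$ be the first split time, $\sigma^\circ$ the state there, and $X',X''$ the copies of $X$ in the two subtrees. These copies are conditionally independent given $\sigma^\circ$. The posterior $X^\circ$ of $\sigma^\circ$ given $(X',X'')$ is proportional to their coordinatewise product, and it is independent of $\tau$. Applying Bayes' rule to $X_t$ and letting $t\to\infty$ gives
\begin{equation}\label{rec}
X(a)=\tfrac1q+e^{-\gam\tau}\big(X^\circ(a)-\tfrac1q\big).
\end{equation}
Passing to the limit is justified because $X_t(a)\ge(1-e^{-\gam\tau})/q$ for $t>\tau$, and similarly in the subtrees, so all these vectors lie in the open simplex. By self-similarity, the same statements hold for $\tilde X$, with $\tilde X',\tilde X'',\tilde X^\circ$ defined accordingly.

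Let $H$ be Shannon entropy, and let $\Lambda(p)=-\frac1q\sum_a\log p_a$. In (\ref{rec}), the derivative of $H(X)$ with respect to $\tau$ is $\gam(\Lambda-H)(X)\ge0$. Integrating against the exponential law of $\tau$ shows that $\Lambda(X)$ is integrable, and that
\begin{equation}\label{stem}
\EE H(X^\circ)=\EE\big[(1+r)H(X)-r\Lambda(X)\big].
\end{equation}
The same holds for $\tilde X$.

Regard $X$ and $\tilde X$ as the outputs of two channels whose input is the root state. Let $h(p)$ and $\tilde h(p)$ be the conditional entropies of the input given these outputs, when the input has law $p$. Observing the two subtrees one after the other gives
\[
\EE H(X^\circ)=\EE h(X),\qquad\EE H(\tilde X^\circ)=\EE\tilde h(\tilde X),\qquad\EE h(\tilde X)=\EE\tilde h(X).
\]
In the last identity, both sides equal the conditional entropy of $\sigma^\circ$ given $(\tilde X',X'')$. Combining these with (\ref{stem}), we obtain:
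\begin{equation}\label{psi}
\EE\Psi(X)=\EE\Psi(\tilde X),\qquad\mbox{where }\Psi=h+\tilde h-(1+r)H+r\Lambda .
\end{equation}

We claim that $\Psi$ is strictly convex on the open simplex. Every tangent direction at $p$ has the form $(p_ag(a))_a$, with $g$ as in Lemma~\ref{mmse}. In this direction the second derivatives of $H$ and $\Lambda$ are $-V$ and $G$. Since the likelihood ratios of the first channel are $qX(a)$, we have
\[
h(p)=-q\,\EE\sum_ap_aX(a)\log\frac{p_aX(a)}{p\cdot X}.
\]
Its second derivative is
\[
-V+q\,\EE\,\frac{\big(\sum_ap_ag(a)X(a)\big)^2}{p\cdot X},
\]
which is minus the least mean square error in estimating $g$ of the input from $X$, under the prior $p$. The same holds for $\tilde h$ and $\tilde X$. Now $\tilde X$ is a sufficient statistic for $(T,(Y(1_v))_v)$, and $X$ is sufficient for the larger $\sigma$-field $\mathcal T$. So both errors satisfy the bound of Lemma~\ref{mmse}, and the second derivative of $\Psi$ is positive, as claimed.

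Since $\tilde X$ is a conditional expectation of $X$, Eqn.~(\ref{psi}) is a case of equality in Jensen's inequality. Hence $\tilde X=X$.
\end{proof}

\section{An upper bound on total variation distance when $\lam\le4\gam$}

We now turn to the range $2\gam<\lam\le4\gam$. We allow $k$ to grow with $t$, subject to:
\begin{equation}\label{size}
q^k\le e^{\lam t/4}\ \mbox{ if }\lam<4\gam,\qquad k=o(t^{1/3})\ \mbox{ if }\lam=4\gam .
\end{equation}

\begin{proposition}\label{suff}
Suppose that $2\gam<\lam\le4\gam$ and that (\ref{size}) holds. Then a random vector $Z^*$ can be generated from $\mu(\partial T),W_1,\dots,W_k$ and independent randomness, in such a way that
\[
d_{TV}\big((Z_0,Z_t),(Z_0,Z^*)\big)\to0\qquad\mbox{as }t\to\infty .
\]
The same is true with $N_t,S_1(t),\dots,S_k(t)$ in place of $\mu(\partial T),W_1,\dots,W_k$.
\end{proposition}

Here $Z_0$ records the root sequence. The idea is that the randomness of the births can hide a small perturbation of $Z$. We use the Hellinger distance, given by $d_H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$. Recall that $d_H$ is a metric, that $d_H^2$ is jointly convex and subadditive over products, and that $d_{TV}\le\sqrt2\,d_H$.

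\begin{lemma}\label{step}
Let $\frac1{2k}\le\delta\le\frac1k$. Let $Z$ and $Z'$ start from populations $z$ and $z'$ whose coordinates are all at least $h>0$. Then for every integer vector $D$,
\[
d_H^2(Z_\delta+D,\,Z'_\delta)\le\frac{Kk}h\Big(\|z'-z\|_1+\|D-M_\delta(z'-z)\|_2^2\Big).
\]
\end{lemma}

\begin{proof}
Let $b_N$ be the mass function of the binomial$(N,\frac12)$ law. Its squared Hellinger distance from its unit shift is at most
\[
\frac12\sum_i\frac{(b_N(i)-b_N(i-1))^2}{b_N(i)+b_N(i-1)}=\sum_ib_{N+1}(i)\Big(\frac{N+1-2i}{N+1}\Big)^2=\frac1{N+1}.
\]
By the triangle inequality, the bound for a shift by $j$ is $j^2/(N+1)$.

In time $\delta$, an individual of type $x$ leaves just one copy of itself with probability at least $1/K$. It leaves just two copies of itself with probability at least $1/(Kk)$. So its offspring law is a mixture in which one component, of weight $p\ge1/(Kk)$, is a fair choice between these two outcomes.

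Let $F$ be the progeny of the population $\min(z,z')$. Condition on which individuals use that component, and on the offspring of all the others. Then $F$ is a fixed vector plus independent binomial$(n_x,\frac12)$ coordinates. Here $n_x$ is itself binomial, with at least $h$ trials and success probability $p$, so $\EE[1/(n_x+1)]\le1/(ph)$. Therefore
\[
d_H^2(F+y,F+y')\le\frac{\|y-y'\|_2^2}{ph}
\]
for all integer vectors $y,y'$.

We may write $Z_\delta=F+F_1$ and $Z'_\delta=F+F_2$, where $F_1$ and $F_2$ are the independent progeny of $(z-z')^+$ and $(z'-z)^+$. By convexity, the squared distance in the lemma is at most $\EE\|D+F_1-F_2\|_2^2/(ph)$. The vector $F_2-F_1$ has mean $M_\delta(z'-z)$, and the sum of the variances of its coordinates is at most $\|z'-z\|_1\EE N_\delta^2$. The lemma follows.
\end{proof}

Put $\ell=t$ if $\lam<4\gam$, and $\ell=t^{1/3}$ if $\lam=4\gam$. For large $t$ we then have $q^k\le e^{\lam\ell/4}$ and $k\le K\ell$. For a real vector $d$, define
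\[
\|d\|_*^2=\sum_\theta|\hat d(\theta)|^2=q^k\|d\|_2^2,\qquad\mbox{so that }\|d\|_1\le\|d\|_* .
\]
Fix $\eps>0$. Call a vector {\em thin} at time $s$ if one of its coordinates is less than $2\eps e^{\lam s}q^{-k}$. On each time interval of length at least 1, fix a {\em grid} that divides it into equal steps of length $\delta\in[\frac1{2k},\frac1k]$. A process started from a vector with a negative coordinate is sent to a cemetery state.

\begin{lemma}\label{path}
Let $0.8\ell\le s_0\le s_1-1$. Let $d(s)=M_{s-s_0}d(s_0)$ be deterministic, with $e^{-\lam s}\|d(s)\|_*^2\le e^{2\lam\ell/7}$ on $[s_0,s_1]$. Let $b:[s_0,s_1]\to[0,1]$ be continuous and piecewise linear. For $i=0,1$, let $D_i$ be an integer vector within 1 of $b(s_i)d(s_i)$ in each coordinate. Start $Z$ and $Z'$ at time $s_0$ from $z$ and $z+D_0$. Then $d_{TV}(Z_{s_1}+D_1,Z'_{s_1})$ is at most
\[
\PP[Z\mbox{ is thin at some grid time}]+K\Big(\frac1\eps\int_{s_0}^{s_1}b'(s)^2e^{-\lam s}\|d(s)\|_*^2\,ds\Big)^{1/2}+o(1).
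\]
For fixed $\eps$, the $o(1)$ term tends to 0 as $t\to\infty$, uniformly in the other choices.
\end{lemma}

\begin{proof}
Let $(t_j)$ be the grid. Let $D^j$ be a rounding of $b(t_j)d(t_j)$, equal to $D_0$ and $D_1$ at the two ends, and put $h_j=\eps e^{\lam t_j}q^{-k}$. Since $\frac17+\frac14<\frac25$, for large $t$ we have
\[
\|D^j\|_\infty\le e^{\lam\ell/7+\lam t_j/2}+1\le h_j .
\]
The Markov chains $(Z_{t_j}+D^j)$ and $(Z'_{t_j})$ have the same starting point. Call a state $y$ {\em good} at step $j$ if $y-D^j$ is not thin at time $t_j$. By Lemma~\ref{step}, the two transition laws from a good state have squared Hellinger distance at most
\[
\eta_j=\frac{Kk}\eps\,e^{-\lam t_j}\Big(q^k\|d(t_j)\|_*+q^{2k}+|b(t_{j+1})-b(t_j)|^2\,\|d(t_{j+1})\|_*^2\Big),
\]
where the term $q^{2k}$ accounts for the rounding. The first two terms contribute at most
\[
K\eps^{-1}k^2\big(e^{\lam\ell(1/4+1/7-2/5)}+e^{\lam\ell(1/2-4/5)}\big)=o(1)
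\]
to $\sum\eta_j$. Since $k|b(t_{j+1})-b(t_j)|^2\le\int_{t_j}^{t_{j+1}}b'^2$, the third contributes at most $K/\eps$ times the integral in the lemma.

Consider a third chain, which moves like the second from good states and like the first from all other states. By backward induction, the Hellinger affinity $1-d_H^2$ between the path laws of the first and third chains is at least $1-\sum\eta_j$. So their total variation distance is at most $\Delta=(2\sum\eta_j)^{1/2}$. The third chain can be coupled to agree with the second until it reaches a state that is not good. The probability that it ever does so exceeds the corresponding probability for the first chain by at most $\Delta$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{suff}]
Put $u=0.9\ell$. We first check that the true process is unlikely to be thin at a grid time of $[0.8\ell,u]$ or $[u,t]$. Fourier inversion gives $q^kZ_s(x)\ge N_s-\sum_{\theta\ne0}|\hat Z_s(\theta)|$. By Section 2, for $s\ge1$,
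\[
\EE\sum_{\theta\ne0}|\hat Z_s(\theta)|\le Kke^{(\lam-\gam)s}+Kq^k\sqrt s\,e^{\lam s/2}.
\]
Markov's inequality and a union bound show that, with probability $1-o(1)$, this sum is at most $\eps e^{\lam s}$ at all these grid times. So the probability of being thin at one of them is at most
\begin{equation}\label{thin}
\PP\big[\inf_se^{-\lam s}N_s<3\eps\big]+o(1).
\end{equation}
The first term tends to 0 with $\eps$.

Let $\Pi$ be the orthogonal projection onto the space of real vectors $d$ with $\hat d(\theta)=0$ for $|\theta|\ge2$. This space has dimension $1+(q-1)k$. Let $\Gamma$ be an independent centred Gaussian vector in it, with variance $\ell^2e^{\lam u}$ in every direction for the norm $\|\cdot\|_*$. Let $\bar Z$ be the vector in the same space whose Fourier coefficients are $e^{(\lam-\gam|\theta|)u}\zeta_\infty(\theta)$ for $|\theta|\le1$. It is a function of $\mu(\partial T),W_1,\dots,W_k$. For the second assertion of the proposition, use $\zeta_t$ in place of $\zeta_\infty$.

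Run the process from time $u$ to time $t$, with fresh randomness, from each of the four starting points
\[
Z_u,\qquad Z_u+\lfloor\Gamma\rfloor,\qquad\lfloor\Pi Z_u+\Gamma\rfloor,\qquad\lfloor\bar Z+\Gamma\rfloor .
\]
Jointly with $Z_0$, the first outcome has the law of $Z_t$. We define $Z^*$ to be the last. It remains to show that consecutive outcomes, taken jointly with $Z_0$, are at total variation distance $o(1)$.

{\em First and second.} Condition on $\Gamma$ and on the history up to time $s_0=0.8\ell$. Apply Lemma~\ref{path} on $[s_0,u]$, with $d(s)=M_{s-u}\Gamma$, $b(s)=\min(s-s_0,1)$, $D_0=0$ and $D_1=\lfloor\Gamma\rfloor$. We have
\[
e^{-\lam s}\|d(s)\|_*^2\le e^{-(\lam-2\gam)(u-s)}\,e^{-\lam u}\|\Gamma\|_*^2,\qquad\EE\big[e^{-\lam u}\|\Gamma\|_*^2\big]\le K\ell^3 .
\]
So the hypothesis on $d$ holds with probability $1-o(1)$, and the integral has mean at most $K\ell^3e^{-(\lam-2\gam)\ell/10}\to0$. Using (\ref{thin}) and letting $\eps\to0$, we find that $(Z_0,Z_u)$ and $(Z_0,Z_u+\lfloor\Gamma\rfloor)$ are at distance $o(1)$. The same then holds for the runs started from them. In particular, (\ref{thin}) also applies to the second run.

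{\em Second and third.} Condition on $\Gamma$ and on the history up to time $u$. Apply Lemma~\ref{path} on $[u,t]$, with $d(u)=\Pi Z_u-Z_u$, with $D_0$ the difference of the two starting points, and with $D_1=0$. Let $b$ equal 1 up to time $(u+t)/2$ and then decrease linearly to 0. Now
\[
e^{-\lam s}\|d(s)\|_*^2=\sum_{|\theta|\ge2}e^{(\lam-2\gam|\theta|)(s-u)}\,e^{-\lam u}|\hat Z_u(\theta)|^2
\]
is non-increasing in $s$, because $\lam\le4\gam$. By (\ref{high}), its mean at $s=u$ is at most $K\ell q^k=o(e^{2\lam\ell/7})$. So the hypothesis on $d$ holds with probability $1-o(1)$. Where $b'\ne0$ we have $s-u\ge t/20$, and also $\int b'^2\le20/t$. Hence the integral has mean at most
\[
\frac{K\ell}t\sum_{j\ge2}(qk)^je^{(\lam-2\gam j)t/20}\le\frac{K\ell k^2}t\,e^{-(4\gam-\lam)t/20}.
\]
This tends to 0 in both cases of (\ref{size}). Again we let $\eps\to0$.

{\em Third and fourth.} Condition on the whole of the original process. The Gaussian vectors $\Pi Z_u+\Gamma$ and $\bar Z+\Gamma$ are at total variation distance at most $\|\bar Z-\Pi Z_u\|_*/(\ell e^{\lam u/2})$. By (\ref{low}), this has mean at most $K\sqrt k/\ell\to0$.
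\end{proof}

\section{Reconstruction without the tree}

Let $B_0=\acc(T,W_1)$. This is the accuracy available to someone who knows the tree, but sees only the limiting column count. The last ingredient is that $B_0<B$. Write $W=W_1$.

\begin{lemma}\label{density}
For almost every $T$ and every root state, the conditional law of $W$ has an everywhere positive density on $\RR^{q-1}$.
\end{lemma}

\begin{proof}
We first show that the law has full support. Let $s\to\infty$ along the integers. The weights $e^{\gam s}\mu(v)$, $v\in L_s$, have a sum that tends to infinity. By (\ref{mu}), their maximum tends to 0 almost surely. For large $s$, a given point of $\RR^{q-1}$ can be written as $\sum_ax_a\phi(a)$, where the $x_a$ are positive and add up to the total weight. Allocating the weights to the states greedily, we find an assignment of states to $L_s$ for which $Y_s(1)$ is within $o(1)$ of that point. This assignment has positive probability. By symmetry, the conditional mean of $|W-Y_s(1)|^2$ is the same for all assignments, and it tends to 0. So the point lies in the support.

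Let $\chi_a(\omega)=\EE_T[e^{\mathrm{i}\omega\cdot W}\mid\sigma(\rho)=a]$. By full support and continuity,
\[
\kappa:=\max_{a,\ |\omega|=1}\EE|\chi_a(\omega)|<1 .
\]
If $|\omega|=e^{(\lam-\gam)s}\ge1$, then conditioning at time $s$ and using self-similarity gives
\[
\EE|\chi_a(\omega)|\le\EE\kappa^{N_s}\le\frac{e^{-\lam s}}{1-\kappa}\le\frac K{|\omega|}.
\]
Now condition at the first time $\tau_q$ at which there are $q$ lineages. This gives
\[
\EE\big[|\chi_a(\omega)|\ \big|\ \tau_q\big]\le\big(Ke^{(\lam-\gam)\tau_q}/|\omega|\big)^q .
\]
So $\chi_a$ is almost surely integrable on $\RR^{q-1}$, and $W$ has a continuous density.

Given the state at the first split, $W$ is therefore a sum of two independent vectors, each with a continuous density and full support. Such a sum has an everywhere positive density.
\end{proof}

\begin{lemma}\label{gap}
For all $\lam>2\gam$, we have $B_0<B$.
\end{lemma}

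\begin{proof}
Let $g(T,W)$ be an estimator with accuracy $B_0$. Since $(T,W)$ is $\mathcal T$-measurable, $B_0=\EE X(g(T,W))\le B$. Suppose that equality holds, so that $g(T,W)$ almost surely maximises $X$. Fix a typical $T$.

As $\EE_T[W\mid\sigma(\rho)=a]=\mu(\partial T)\phi(a)$ depends on $a$, the vector $X$ is not almost surely uniform. By symmetry, there is an $\eta>0$ such that each of the events
\[
F_a=\{\max_bX(b)>(1+\eta)^2X(a)\}
\]
has positive probability under $\PP_T$.

Choose an edge of $T$ so long that all transition probabilities along it are within a factor $1+\eta$ of each other. Discarding the leaves below this edge changes each ratio $X_t(b)/X_t(a)$ by a factor of at most $1+\eta$. Now resample the substitution process below the lower end of the edge. This gives a new history with the same law, and new values $X^*$ and $W^*$. The ratios for $X^*$ are within a factor $(1+\eta)^2$ of those for $X$. So on $F_a$, the state $a$ does not maximise $X^*$, and hence $g(T,W^*)\ne a$ almost surely on $F_a$.

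By Lemma~\ref{density} and self-similarity, $W^*$ has an everywhere positive density given the original history. Therefore $g(T,w)\ne a$ for Lebesgue-almost every $w$. This cannot hold for all $a$.
\end{proof}

We can now combine these results.

\begin{theorem}\label{main}
Let $k$ sites evolve under the $q$-state symmetric model with rate $m$, on an unknown Yule tree grown at rate $\lam$ for time $t$. Put $\gam=qm$, and suppose that $\lam>2\gam$.
\begin{enumerate}
\item[(i)] Suppose that $\lam>4\gam$. For every $\eps>0$ there is a $k$ such that
\[
A_k(t)\ge B-\eps\qquad\mbox{for all }t .
\]
For large $t$, this accuracy is achieved by a rule that uses only the column counts and pair counts.

Moreover, for any fixed $s$, one can choose $k$ so that these counts also give an estimate of the tree up to time $s$. For large $t$, with probability at least $1-\eps$, this estimate has the correct unlabelled shape and all split times correct to within $\eps$.
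\item[(ii)] Suppose that $\lam\le4\gam$. Then
\[
\limsup_{t\to\infty}A_k(t)\le B_0<B
\]
for every fixed $k$. This remains true for $k\le\frac14\log_qe^{\lam t}$ when $\lam<4\gam$, and for $k=o(t^{1/3})$ when $\lam=4\gam$. In each case, some rule that uses only the column counts has accuracy $A_k(t)-o(1)$.
\end{enumerate}
In particular, $\lim_{k\to\infty}\lim_{t\to\infty}A_k(t)=B$ if and only if $\lam/m>4q$.
\end{theorem}

\begin{proof}
(i) By Propositions~\ref{ident} and~\ref{bp}, $X$ is $\GG$-measurable, so $\acc(\GG)\ge B$. Let $\GG_k$ be generated by the $W_i$ and $W_{ij}$ with $i,j\le k$. By martingale convergence, $\acc(\GG_k)>B-\eps/3$ for some $k$.

A randomised rule based on $\GG_k$ is a measurable map from a Euclidean space to the simplex. It can be approximated in $L^1$ by a continuous one, at a loss of at most $\eps/3$. Apply this continuous rule to the rescaled counts of Proposition~\ref{limits}. For large $t$, the further loss is at most $\eps/3$. Since $A_k(t)$ is non-increasing, the bound holds for all $t$. The same approximation argument applies to the shape and split times of the tree up to time $s$, which are $\GG$-measurable by Proposition~\ref{ident}.

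(ii) By Proposition~\ref{suff}, $A_k(t)\le\acc(T,W_1,\dots,W_k)+o(1)$. The sites are independent given $T$, so the accuracy on the right equals $B_0$. This is less than $B$ by Lemma~\ref{gap}. The last claim follows by applying the optimal rule for $Z_t$ to the version of $Z^*$ generated from the column counts at time $t$.
\end{proof}

By Lemma~\ref{density}, majority rule is asymptotically a function of $W$, so its limiting accuracy is at most $B_0$. Thus when $\lam>4\gam$, a bounded number of sites allows a strict improvement on the consensus sequence.

Two quantitative questions remain open. The proof of part (i) gives no explicit bound on $k$ in terms of $\eps$. Part (ii) shows that at least of order $\log n$ sites are needed to approach $B$ when $2\gam<\lam<4\gam$, but we have not shown that this order is sufficient.

\end{document}
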